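\documentclass[conference,10pt]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bd}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hb}{h_{\mathrm{b}}}
\DeclareMathOperator{\Supp}{Supp}

\begin{document}

\title{Resilient Source Coding:\\ A Corrected Rate and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers the almost lossless compression of a finite-alphabet vector source with independent components. One unknown component varies arbitrarily, the others are i.i.d., and the decoder observes the source through a fixed memoryless channel. Le Treust and Lasaulce stated a formula for the optimal rate in terms of chromatic numbers. We show that their theorem is false as stated: for some sources their rate is not achievable, and for others it is not optimal. In the same model, with no added assumption, we prove that the optimal rate is the largest conditional entropy that one deviating component can induce. The proof is short and self-contained. It uses one recoloring argument and the inequalities of Markov, Chebyshev and Fano. We also repair the chromatic upper bound, determine when it is tight, and correct its application to the prisoner's dilemma and the battle of the sexes.
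\end{abstract}

\section{Introduction}\label{sec:intro}

A memoryless source $\bd{x}$ can be compressed to $H(\bd{x})$ bits per symbol \cite{Shannon}, and to $H(\bd{x}|\bd{y})$ bits when the decoder holds side information $\bd{y}$ \cite{SlepianWolf}. In an arbitrarily varying source, the law of the symbols depends on an unknown state that may change at every stage. Ahlswede \cite{Ahlswede79,Ahlswede80} found the rate region of two correlated sources of this kind under an entropy positiveness condition: both $H(\bd{x}|\bd{y})$ and $H(\bd{y}|\bd{x})$ must be positive in every state. This excludes, for instance, side information that is a function of the source.

Le Treust and Lasaulce \cite{LL} proposed a model suited to games. The source is the action profile of $K$ players, at most one of whom departs from a prescribed mixed strategy, and $\bd{y}$ is a signal generated by the actions. Their main theorem \cite[Theorem~4]{LL} expresses the optimal rate as a conditional entropy plus the logarithm of a chromatic number. The proof, which is sketched, combines a statistical test, a coloring of the suspected player's actions, and Slepian--Wolf codes on subsequences. A companion paper \cite{LLgames} develops the direct part for several decoders.

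That theorem cannot be proved as stated, because each of its two halves is false (Examples~\ref{ex:direct} and~\ref{ex:converse}). We know of no earlier correction. Our contribution is to solve the same problem, for every source in the model, by a simpler argument (Theorem~\ref{theo:main}). The encoder holds a polynomial number of codes, computes which one is best for the word it has to send, and names that code. It never has to identify the deviator. No typical sequences, random codes or earlier coding theorems are used.

The corrected rate is the one that Ahlswede's region suggests, and the ingredients have precedents. The recoloring argument is due to Lov\'asz \cite{Lovasz}. Csisz\'ar and K\"orner \cite{CK} used a weighted form of it, together with joint types, to code sources with side information. Here the weights are built from posterior probabilities. This gives, for each individual source word, a bound whose averaged form is familiar from information-spectrum methods \cite{MK,Han}. Naming one of polynomially many codes in a header goes back to Ahlswede's elimination technique \cite{Ahlswede78}. Guarantees for individual words can also be obtained by a longer route, which covers each type class by channel codes; see \cite{Ahlswede80,Chen,WM}. Finally, the property on which our encoder relies, that the state affects $\bd{y}$ only through $\bd{x}$, was already pointed out in \cite{LLgames}.

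\section{Main technical result}\label{sec:main}

\subsection{Definitions and closest existing result}

We use the model of \cite{LL}. Alphabets are finite, logarithms are in base $2$, $\hb$ is the binary entropy function, and $\Delta(\mc{E})$ is the set of distributions on $\mc{E}$. Let $\mc{K}=\{1,\ldots,K\}$ and $\mc{X}=\prod_{k\in\mc{K}}\mc{X}_k$. Fix distributions $P_k\in\Delta(\mc{X}_k)$ and a channel $\daleth:\mc{X}\to\Delta(\mc{Y})$, and put $P_{-k}=\bigotimes_{j\neq k}P_j$. For $k\in\mc{K}$ and $Q\in\Delta(\mc{X}_k)$, let
\begin{equation}\label{eq:law}
P_{k,Q}(x,y)=Q(x_k)\,P_{-k}(x_{-k})\,\daleth(y|x).
\end{equation}
Entropies under this law are written $H_{k,Q}$.

\begin{definition}[Orthogonal deviations]
A state sequence $s^n\in\mc{S}^n$ consists of one component $k\in\mc{K}$ and distributions $Q(1),\ldots,Q(n)\in\Delta(\mc{X}_k)$. Under $s^n$, the pairs $(\bd{x}(t),\bd{y}(t))$, $1\le t\le n$, are independent with laws $P_{k,Q(t)}$.
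\end{definition}

\begin{definition}
An $(n,M)$-code is a pair of maps $f:\mc{X}^n\to\{1,\ldots,M\}$ and $g:\{1,\ldots,M\}\times\mc{Y}^n\to\mc{X}^n$. Its error probability is
\[
P_e^n=\max_{s^n\in\mc{S}^n}\Pr\big[g(f(\bd{x}^n),\bd{y}^n)\neq\bd{x}^n\,\big|\,s^n\big].
\]
A rate $R$ is achievable if, for every $\varepsilon>0$, some $(n,M)$-code has $\frac1n\log M\le R+\varepsilon$ and $P_e^n\le\varepsilon$. The optimal rate $\mc{R}^\star$ is the infimum of these rates.
\end{definition}

\begin{definition}\label{def:graph}
The graph $\mc{G}_k$ has vertex set $\mc{X}_k$. Distinct symbols $a,a'$ are adjacent if $\daleth(y|a,u)\,\daleth(y|a',u)>0$ for some $y\in\mc{Y}$ and $u\in\Supp P_{-k}$. Its chromatic number is $\chi_k$.
\end{definition}

Let $\bd{y}_a$ be the signal produced when $\bd{x}_k=a$ and $\bd{x}_{-k}\sim P_{-k}$, and put $h_k(a)=H(\bd{x}_{-k}|\bd{y}_a)$.

\begin{claim}[Theorem 4 of \cite{LL}]\label{claim}
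The rate
\begin{equation}\label{eq:chromatic}
R_\chi=\max_{k\in\mc{K}}\Big[\max_{a\in\mc{X}_k}h_k(a)+\log\chi_k\Big]
\end{equation}
is achievable, and no smaller rate is.
\end{claim}

\subsection{A corrected result}

\begin{theorem}\label{theo:main}
For all finite alphabets, all distributions $(P_k)_{k\in\mc{K}}$ and every channel $\daleth$, the rate
\begin{equation}\label{eq:main}
H^\star=\max_{k\in\mc{K}}\ \max_{Q\in\Delta(\mc{X}_k)}H_{k,Q}(\bd{x}|\bd{y})
\end{equation}
is achievable under orthogonal deviations, and no smaller rate is. Thus $\mc{R}^\star=H^\star$.
\end{theorem}

The maximum exists by continuity and compactness. The proof is in Sec.~\ref{sec:proof}. We first compare the two formulas. In both examples below, $K=2$ and $P_1,P_2$ are uniform on $\{0,1\}$.

\begin{example}[$R_\chi$ need not be achievable]\label{ex:direct}
Let $\bd{y}=\bd{x}_1\oplus\bd{x}_2$. When one component is fixed, the signal determines the other. So $h_k\equiv0$, the graphs $\mc{G}_k$ have no edges, and $R_\chi=0$. Yet when nobody deviates, each $y^n$ leaves $2^n$ equally likely source words, of which at most $M$ are decoded correctly. Every code therefore has $P_e^n\ge1-M2^{-n}$. Since sending $\bd{x}_1^n$ suffices, $\mc{R}^\star=1$.
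\end{example}

The step of \cite{LL} that fails here is the recovery of $x_k$ from its color and the signal. The graph $\mc{G}_k$ compares two symbols only at a common value of $x_{-k}$, and the decoder does not yet know that value.

\begin{example}[$R_\chi$ need not be optimal]\label{ex:converse}
Let $\bd{y}=\bd{x}\oplus\bd{z}$, where $\bd{z}$ is a pair of i.i.d.\ Bernoulli$(p)$ bits independent of $\bd{x}$, and $0<p<\frac12$. Then $\chi_k=2$ and $h_k\equiv\hb(p)$. For every input law, $H(\bd{x}|\bd{y})=H(\bd{z}|\bd{y})\le2\hb(p)$, with equality for uniform $\bd{x}$. By Theorem~\ref{theo:main},
\[
\mc{R}^\star=2\hb(p)<1+\hb(p)=R_\chi .
\]
\end{example}

This example can also be checked without Theorem~\ref{theo:main}. Syndrome coding \cite{Wyner} achieves the rate $2\hb(p)$, and its error event depends only on $\bd{z}^n$. The converse in \cite{LL} requires confusable symbols to receive different colors. That requirement belongs to zero-error coding \cite{Witsenhausen}, and a block code with small error need not meet it.

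\subsection{What remains of the chromatic formula}

Define $\mc{G}_k^+$ like $\mc{G}_k$, but join distinct $a,a'$ whenever $\daleth(y|a,u)\,\daleth(y|a',u')>0$ for some $y$ and some $u,u'\in\Supp P_{-k}$, possibly different. Let $\chi_k^+$ be its chromatic number, and let $R_\chi^+$ be \eqref{eq:chromatic} with $\chi_k^+$ in place of $\chi_k$.

\begin{corollary}\label{cor:chromatic}
The rate $R_\chi^+$ is always achievable. It is optimal if and only if, for some $k$ attaining the maximum in $R_\chi^+$ and some $Q\in\Delta(\mc{X}_k)$:
\begin{enumerate}
\item[(i)] $Q$ is supported on maximizers of $h_k$, and
\item[(ii)] under $P_{k,Q}$, given any signal of positive probability, $\bd{x}_k$ is uniform on $\chi_k^+$ symbols.
\end{enumerate}
If all entries of $\daleth$ are positive, then $R_\chi=R_\chi^+$ is achievable. In that case it is optimal if and only if, for some $k$ attaining the maximum in \eqref{eq:chromatic}, neither $h_k(a)$ nor the law of $\bd{y}_a$ depends on $a$.
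\end{corollary}

\begin{IEEEproof}
By the chain rule,
\[
H_{k,Q}(\bd{x}|\bd{y})=\sum_a Q(a)h_k(a)+H_{k,Q}(\bd{x}_k|\bd{y}).
\]
The sum is at most $\max_a h_k(a)$, with equality exactly under (i). The values of $\bd{x}_k$ compatible with a given signal form a clique of $\mc{G}_k^+$. So the last term is at most $\log\chi_k^+$, with equality exactly under (ii). Now apply Theorem~\ref{theo:main}. If $\daleth$ is positive, both graphs are complete, and (ii) says that $\bd{x}_k$ is uniform on $\mc{X}_k$ and independent of $\bd{y}$.
\end{IEEEproof}

\section{Proof of Theorem \ref{theo:main}}\label{sec:proof}

\subsection{Achievability}

We first treat a source of known law, with an error bound for each of its values.

\begin{lemma}\label{lem:color}
Let $(\bd{x},\bd{y})$ have law $\mu$ on a finite set $\mc{A}\times\mc{B}$, and let $L\ge1$ be an integer. There are maps $f:\mc{A}\to\{1,\ldots,L\}$ and $g:\{1,\ldots,L\}\times\mc{B}\to\mc{A}$ such that, for every $x$ with $\mu(x)>0$ and every $\gamma>0$,
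\begin{multline}\label{eq:lemma}
\Pr\big[g(f(x),\bd{y})\neq x\,\big|\,\bd{x}=x\big]\\
\le\Pr\big[\mu(x|\bd{y})<\gamma\,\big|\,\bd{x}=x\big]+\frac1{\gamma L}.
\end{multline}
\end{lemma}

\begin{IEEEproof}
Discard the symbols of probability zero, on which $f$ and $g$ may be arbitrary. Define the weights
\[
w(x,x')=\sum_y\mu(y)\,\mu(x|y)\,\mu(x'|y).
\]
They are symmetric, and $\sum_{x'}w(x,x')=\mu(x)$. Choose a coloring $f$ with $L$ colors that minimizes the total weight of the pairs $\{x,x'\}$ with $x\ne x'$ and $f(x)=f(x')$.

Fix $x$, and let $N_x$ be the set of other symbols with the color of $x$. One of the $L$ colors carries at most $\mu(x)/L$ of the weight between $x$ and the other symbols. Giving $x$ that color cannot lower the total, so $\sum_{x'\in N_x}w(x,x')\le\mu(x)/L$. After division by $\mu(x)$, this reads
\begin{equation}\label{eq:rivals}
\E\big[\mu(N_x|\bd{y})\,\big|\,\bd{x}=x\big]\le1/L .
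\end{equation}

Let $g(c,y)$ be a symbol of color $c$ that maximizes $\mu(\cdot|y)$, or any symbol if $c$ is unused. An error on $x$ forces $\mu(N_x|\bd{y})\ge\mu(x|\bd{y})$, so that $\mu(x|\bd{y})<\gamma$ or $\mu(N_x|\bd{y})\ge\gamma$. By \eqref{eq:rivals} and Markov's inequality, the second event has conditional probability at most $1/(\gamma L)$.
\end{IEEEproof}

\smallskip
\textit{The coding scheme.} Fix $n\ge1$ and $\delta>0$, and put
\[
L=\big\lceil2^{n(H^\star+2\delta)}\big\rceil,\qquad\gamma=2^{-n(H^\star+\delta)}.
\]
Let $\Theta$ be the set of pairs $\theta=(k,Q)$ in which $Q$ is the empirical distribution of a word of $\mc{X}_k^n$. Then $|\Theta|\le K(n+1)^{|\mc{X}|}$. For each $\theta\in\Theta$, apply Lemma~\ref{lem:color} to $\mu=P_\theta^{\otimes n}$ to get a code $(f_\theta,g_\theta)$. For any $x^n\in\mc{X}^n$, let $e_\theta(x^n)$ be the probability that this code fails on $x^n$ when $\bd{y}^n\sim\daleth^{\otimes n}(\cdot|x^n)$.

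Given $x^n$, the encoder picks the first $\theta$ that minimizes $e_\theta(x^n)$ and sends $(\theta,f_\theta(x^n))$. The decoder applies $g_\theta$. The law of $\bd{y}^n$ given $\bd{x}^n$ is $\daleth^{\otimes n}$ under every state sequence, so the error probability under $s^n$ is $\E[\min_\theta e_\theta(\bd{x}^n)\,|\,s^n]$.

\smallskip
\textit{Evaluation of the error probability.} Fix a state sequence, with deviating component $k$, and condition on the word $\bd{x}_k^n$. Let $Q$ be the empirical distribution of this word, and let $\theta=(k,Q)$. The pairs $(\bd{x}(t),\bd{y}(t))$ are still independent. Since \eqref{eq:law} is linear in $Q$, \emph{the average of their $n$ laws is exactly $P_\theta$}. In particular, each pair lies almost surely in the support of $P_\theta$, and the independent variables $\bd{v}_t=-\log P_\theta(\bd{x}(t)|\bd{y}(t))$ satisfy
\begin{align*}
\sum_t\E[\bd{v}_t]&=nH_\theta(\bd{x}|\bd{y})\le nH^\star,\\
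\sum_t\E[\bd{v}_t^2]&=n\sum_{x,y}P_\theta(y)P_\theta(x|y)\log^2P_\theta(x|y)\le2n|\mc{X}|.
\end{align*}
The last step uses $u\log^2u\le2$ on $[0,1]$. The posterior in \eqref{eq:lemma} is $\mu(\bd{x}^n|\bd{y}^n)=2^{-\sum_t\bd{v}_t}$. Averaging \eqref{eq:lemma} over $\bd{x}^n$ and applying Chebyshev's inequality gives
\begin{align}
\E[e_\theta(\bd{x}^n)]&\le\Pr\Big[\sum_t\bd{v}_t>n(H^\star+\delta)\Big]+2^{-n\delta}\nonumber\\
&\le\frac{2|\mc{X}|}{n\delta^2}+2^{-n\delta}.\label{eq:error}
\end{align}
The encoder's choice is at least as good as this $\theta$, and the bound depends neither on $k$ nor on the word $\bd{x}_k^n$. Hence \eqref{eq:error} bounds $P_e^n$, which tends to $0$ as $n\to\infty$.

\smallskip
\textit{Evaluation of the rate.} The code has $M=|\Theta|L$ messages, so
\[
\frac{\log M}{n}\le H^\star+2\delta+\frac{1+\log K+|\mc{X}|\log(n+1)}{n}.
\]
Taking $\delta$ small and then $n$ large shows that $H^\star$ is achievable.

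\subsection{Converse}

Let $(k,Q)$ attain the maximum in \eqref{eq:main}, and let component $k$ use $Q$ at every stage. Suppose that $R$ is achievable. For $0<\varepsilon\le\frac12$, take a code with $\frac1n\log M\le R+\varepsilon$ and $P_e^n\le\varepsilon$. By Fano's inequality,
\begin{align*}
nH^\star=H(\bd{x}^n|\bd{y}^n)&\le\log M+H(\bd{x}^n|f(\bd{x}^n),\bd{y}^n)\\
&\le n(R+\varepsilon)+\hb(\varepsilon)+\varepsilon n\log|\mc{X}|.
\end{align*}
Thus $H^\star\le R+\varepsilon+\hb(\varepsilon)+\varepsilon\log|\mc{X}|$, whatever the value of $n$. Letting $\varepsilon\to0$ gives $R\ge H^\star$. This completes the proof of Theorem~\ref{theo:main}.

\section{Application to games}\label{sec:games}

In \cite[Sec.~IV]{LL}, a mediator reports the actions of two players over a link of capacity $C_0=1.7$ bits per stage. A pair of mixed strategies $(P_1,P_2)$ is admissible if $\mc{R}^\star<C_0$. The games are the prisoner's dilemma and the battle of the sexes, so each player has two actions, which we label $0$ and $1$. The signal used there can be written $\bd{y}=\bd{x}\oplus\bd{z}$. The noise $\bd{z}$ is independent of $\bd{x}$, equals $(0,0)$ with probability $5/8$, and takes each other value with probability $1/8$.

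\textbf{Numerical results.} For uniform strategies, $\chi_k=2$ and $h_k\equiv H(\bd{z}_2|\bd{z}_1)$, so that
\[
R_\chi=1+H(\bd{z})-\hb(1/4)\approx1.738>C_0 .
\]
The chromatic formula therefore rejects this pair. But $H(\bd{x}|\bd{y})\le H(\bd{z})$ for every input law. For all $(P_1,P_2)$, Theorem~\ref{theo:main} then gives
\[
\mc{R}^\star\le H(\bd{z})=3-\tfrac58\log5\approx1.549<C_0 .
\]
So the converse of Claim~\ref{claim} also fails in the example chosen to illustrate it. In both games every pair of mixed strategies is admissible, and the capacity constraint removes none of the utility vectors that such pairs produce.

\textbf{Private signals.} In \cite{LLgames}, each player decodes from a private signal and from that player's own actions. Together these form the output of a channel from $\mc{X}$, and the proof above extends to several such channels.

\begin{corollary}
Under orthogonal deviations, suppose that $J$ decoders receive the same message, that decoder $j$ observes the source through a finite memoryless channel $\daleth_j$, and that each must have vanishing error probability. The optimal rate is $\max_jH_j^\star$, where $H_j^\star$ is \eqref{eq:main} for the channel $\daleth_j$.
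\end{corollary}

\begin{IEEEproof}
The converse applies to each decoder separately. For achievability, use the sum of the $J$ weight functions in Lemma~\ref{lem:color}. The weights at $x$ now add up to $J\mu(x)$, so a single coloring satisfies \eqref{eq:lemma} for every decoder, with $J/(\gamma L)$ in place of $1/(\gamma L)$. Run the scheme with $\max_jH_j^\star$ in place of $H^\star$, and let the encoder minimize the sum of the $J$ conditional error probabilities. The rate estimate is unchanged, and each decoder's error probability is at most $J^2$ times the bound \eqref{eq:error}.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

The chromatic formula of \cite{LL} is in general neither an upper nor a lower bound on the optimal rate of resilient source coding. The optimal rate is the Slepian--Wolf rate of the worst i.i.d.\ deviation of one component. Thus nothing more is paid because the deviator is unknown or because its law changes over time. The qualitative conclusion of \cite{LL} does stand: under orthogonal deviations, no entropy positiveness condition is needed. As in that paper, the deviator does not react to past signals. Such reactions could change the law of $\bd{y}^n$ given $\bd{x}^n$, and our proof does not cover them.

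\end{document}
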